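\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathbb{D}}
\newcommand{\rr}{\mathbb{R}}
\def\EE{\mathcal E}
\def\LL{\mathcal L}
\def\QQ{\mathcal Q}
\def\vep{\varepsilon}

\title[Sharp constants under the centered Sobolev inequality]{Centered Sobolev inequality, sharp Doeblin bound and best large time constant in $\Phi$-entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheng and Wu showed that the Sobolev inequality
$$\frac1{p-2}\left[\|f\|_p^2-\|f\|_2^2\right]\le C\,\EE[f],\qquad p=\frac{2n}{n-2}>2,$$
makes a diffusion converge exponentially fast to its invariant law $\mu$, uniformly in the initial law. We find several optimal constants in this convergence, without any curvature assumption. For diffusions and for symmetric Markov semigroups, the law at an exponential time of mean $(p-2)C$ dominates $\frac{\Gamma(n/2)\Gamma(n/2+1)}{\Gamma(n)}\mu$, and this is sharp. Over all Markov semigroups which, together with their adjoints, have a symmetrized form satisfying the inequality, the worst uniform distance between the density and $1$ is asymptotic to $(n+1)e^{-t/C}$ as $t\to\infty$. We also obtain the best large time constant in $\Phi$-entropy, and the one in total variation up to a factor $\sqrt{\pi/2}$. The eigenvalue $1/C$ of $\EE$ has multiplicity at most $n+1$, with equality only for the sphere. Finally, for every integer $n\ge3$, a one-dimensional example shows that the sphere is not extremal for the total variation at the exponential time.
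\end{abstract}

\maketitle

\section{Introduction}

\subsection{Centered Sobolev inequality}
Consider a symmetric conservative Dirichlet form $(\EE,\dd(\EE))$ on $L^2(E,\mu)$, where $E$ is Polish and $\mu$ is a probability measure, and write $\EE[f]=\EE(f,f)$. Fix $p>2$ and $C>0$. Our hypothesis throughout is the centered Sobolev inequality
\begin{equation}\label{S}
\frac1{p-2}\left[\|f\|_p^2-\|f\|_2^2\right]\le C\,\EE[f],\quad f\in\dd(\EE).
\end{equation}
The smallest admissible $C$ is called $C_S(p)$. Expanding \eqref{S} around the constants gives the Poincar\'e inequality, so the best Poincar\'e constant satisfies
\begin{equation}\label{CP}
C_P\le C_S(p).
\end{equation}
The dimension attached to $p$ is the real number $n=\frac{2p}{p-2}>2$.

When $n$ is an integer, the unit sphere $S^n$ has $C_S(p)=C_P=1/n$ (Aubin \cite{Au}, Beckner \cite{Be}). For general $n$ the role of the sphere is played by the ultraspherical operator on $[-1,1]$ and its invariant probability measure,
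$$
L_n=(1-x^2)\frac{d^2}{dx^2}-nx\frac d{dx},\qquad \sigma_n(dx)={\rm const}\cdot(1-x^2)^{n/2-1}dx.
$$
The eigenvalues of $-L_n$ are $j(j+n-1)$, $j\ge0$. The function $x$ is an eigenfunction for the eigenvalue $n$, and $\sigma_n(x^2)=1/(n+1)$. Since $L_n$ satisfies $CD(n-1,n)$, it also has $C_S(p)=1/n$ (\cite{BaLe}, \cite[Theorem 3.1]{Led}).

\subsection{Semigroup}
Let $(P_t)$ be a strongly continuous Markov semigroup on $L^2(\mu)$ which preserves $\mu$, with generator $(\LL,\dd_2(\LL))$. It is tied to $\EE$ by the following assumption.

{\it {\bf (H1)} $\dd_2(\LL)$ is a form core of $\EE$, on which $\EE[f]=-\mu(f\LL f)$. The same holds for the adjoint $\LL^*$.}

Jumps and non-reversibility are allowed. By a density we mean a function $f\ge0$ with $\mu(f)=1$. For convex $\Phi$, the $\Phi$-entropy is $H^\mu_\Phi(f)=\mu(\Phi(f))-\Phi(\mu(f))$. Our starting point is

\begin{thm}[{Cheng and Wu \cite[Theorem 2.2, Corollary 2.6]{CW}}]\label{thmCW}
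Assume \eqref{S} and {\bf (H1)}, and that $\LL,\LL^*$ are diffusion generators in the sense of \cite[\S2.1]{CW}. Then for every density $f$ and $t\ge0$,
\begin{equation}\label{CW}
1-\mu\big((P_tf)^{2/p}\big)\le e^{-2t/C},\qquad
\|P_tf-1\|_1\le\frac{2p}{\sqrt{p-2}}\,e^{-t/C}.
\end{equation}
\end{thm}

It is classical that \eqref{S} gives upper and lower heat kernel bounds (Bakry \cite{Ba}, see also \cite{BGL}), and that Sobolev inequalities bound eigenfunctions and multiplicities (Li \cite{Li}). The constants obtained in these ways are not those of the sphere. Exact comparisons with the sphere usually rest on curvature. Examples are Obata's theorem \cite{Ob}, the heat kernel symmetrization of B\'erard and Gallot \cite{BG}, and the recent inequalities of Manea and Reznikov \cite{MR} for the Green function of $-\Delta+n(n-2)/4$ on Einstein manifolds.

The closest earlier result is due to Bakry and Ledoux \cite{BaLe}. They proved that \eqref{S} with $C=1/n$ is by itself enough to bound the diameter of a diffusion by $\pi$. They insert into \eqref{S} a family of functions modelled on the extremals of the sphere, and integrate a differential inequality in the parameter of the family. We borrow this idea. They apply it to Lipschitz functions, and we apply it to resolvents and to almost eigenfunctions. To our knowledge the optimal constants given below were not known under \eqref{S} alone.

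The plan is as follows. In \S2 we treat the resolvent of a diffusion or of a symmetric semigroup at the parameter $1/((p-2)C)$. We prove a sharp pointwise lower bound, and sharp upper bounds for a range of power entropies.

In \S3 we show, under \eqref{S} and {\bf (H1)}, how far \eqref{CW} can be improved as $t\to\infty$. The factor $1$ in the first bound can be replaced by $(3p-2)/p^2+o(1)$, and by nothing smaller. The best large time factor in the second bound lies between $\sqrt{2(n+1)/\pi}$ and $\sqrt{n+1}$.

In \S4 we prove that \eqref{CP} is strict, by a factor depending only on $p$, as soon as the spectral gap has multiplicity larger than $n+1$. We also identify the borderline case.

In \S5 we construct, for integer $n$, a diffusion on $[-1,1]$ which shows that the comparison of \S2 does not extend to the total variation.

\section{Sharp bounds for the resolvent}

\subsection{Framework}
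Put
$$
\kappa=\frac1{(p-2)C},\qquad R=\kappa(\kappa-\LL)^{-1}=\int_0^\infty\kappa e^{-\kappa t}P_t\,dt.
$$
Then \eqref{S} reads
\begin{equation}\label{S2}
\|f\|_p^2\le\|f\|_2^2+\kappa^{-1}\EE[f].
\end{equation}
In all the proofs we rescale time so that $C=1/n$, which does not change $R$. We use the notation
$$
m=\frac n2-1,\qquad \alpha=\frac1m=\frac p2-1,\qquad\text{so that}\quad mp=n,\quad\kappa=m(m+1).
$$

Let $\varphi$ be smooth and $\Psi'=\varphi'^2$. By Cauchy--Schwarz, $(\varphi(a)-\varphi(b))^2\le(a-b)(\Psi(a)-\Psi(b))$. Inserting this into the approximating forms of $\EE$ gives the Stroock--Varopoulos inequality
\begin{equation}\label{SV}
\EE[\varphi(u)]\le\EE(u,\Psi(u)),\quad u\in\dd(\EE)\cap L^\infty(\mu).
\end{equation}
In this section we need its analogue for $\LL$.

{\it {\bf (H2)} If $h\in\dd_2(\LL)$ and $h,\LL h$ are bounded, then $\EE[\varphi(h)]\le-\mu(\Psi(h)\LL h)$ for all smooth $\varphi,\Psi$ with $\Psi'=\varphi'^2$.}

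By \eqref{SV} this holds for every symmetric semigroup. For the diffusions of \cite{CW}, symmetric or not, it holds with equality by the chain rule \cite[(2.1)--(2.3)]{CW}.

\subsection{Doeblin constant and $\Phi$-entropy}
Define
$$
c_n=\frac{\Gamma(n/2)\,\Gamma(n/2+1)}{\Gamma(n)},\qquad
h_*(x)=c_n\Big(\frac{1-x}2\Big)^{-m},\quad -1\le x<1.
$$
Let $\Phi_a(x)=\frac{x^a}{a(a-1)}$ for $a\ne0,1$, $\Phi_1(x)=x\log x$ and $\Phi_0(x)=-\log x$, so that $\Phi_a''(x)=x^{a-2}$.

\begin{thm}\label{thmR}
Assume \eqref{S}, {\bf (H1)} and {\bf (H2)}. For every density $f$,
\begin{equation}\label{Doeblin}
Rf\ge c_n\quad\mu\text{-a.e.},
\end{equation}
and
\begin{equation}\label{entR}
H^\mu_{\Phi_a}(Rf)\le H^{\sigma_n}_{\Phi_a}(h_*)<\infty,\qquad 1-\frac p2<a<\frac p2.
\end{equation}
For $\LL=L_n$ and $C=1/n$, none of these bounds can be improved.
\end{thm}

The range of $a$ contains the relative entropy ($a=1$), the Hellinger distance ($a=1/2$) and the entropy in \eqref{CW} ($a=2/p$). If $(X_t)$ is the associated process and $T$ is an independent exponential time of mean $(p-2)C$, then \eqref{Doeblin} is the Doeblin condition $\mathbb P_x(X_T\in\cdot)\ge c_n\mu$ for $\mu$-a.e.\ $x$. For $p=4$ the constant is $1/3$.

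We first record a form of De Giorgi's iteration.

\begin{lem}\label{lemDG}
Let $u$ be a bounded measurable function with essential supremum $M$. Suppose that for some $A>0$,
$$
\|(u-b)_+\|_p^2\le A\,\mu((u-b)_+),\quad M-1\le b<M.
$$
Then $\mu((M-u)^{-n})=+\infty$.
\end{lem}

\begin{proof}
Let $V(r)=\mu(u\ge M-r)$, which is positive for $r>0$. Fix $r\in(0,1]$ and put $r_k=(1+2^{-k})r/2$. The hypothesis with $b=M-r_k$ gives
$$
V(r_k)\ge A^{-1}4^{-k-2}\,r\,V(r_{k+1})^{2/p}.
$$
We iterate, using $V(r_k)\ge V(r/2)>0$ and $\sum_{k\ge0}(2/p)^k=n/2$. This yields $V(r)\ge cr^{n/2}$ with $c=c(A,p)>0$. Hence $\mu((M-u)^{-n})\ge cr^{-n/2}$ for all $r\in(0,1]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmR}]
The operator $R$ is a contraction of $L^1(\mu)$. By Fatou's lemma applied to $\Phi_a(x)-\Phi_a(1)-\Phi_a'(1)(x-1)\ge0$, the entropies are lower semicontinuous on the set of densities. So we may assume $\vep\le f\le1/\vep$ for some $\vep>0$. Then $h=Rf$ is a density with the same bounds, and $-\LL h=\kappa(f-h)$. Let $\ell>0$ be the essential infimum of $h$.

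{\bf Step 1. An inequality for the law of $h$.} Let $\varphi$ be smooth near $[\ell,\infty)$ and bounded on this half-line, with $\int_\ell^\infty\varphi'^2<\infty$. Apply {\bf (H2)} with $\Psi(x)=-\int_x^\infty\varphi'^2$. Since $f\Psi(h)\le0$, \eqref{S2} gives
\begin{equation}\label{law}
\|\varphi(h)\|_p^2\le\mu\Big(\varphi(h)^2+h\int_h^\infty\varphi'(y)^2dy\Big)
=\mu\Big(h\int_h^\infty\Big(\frac{\varphi(y)}y-\varphi'(y)\Big)^2dy\Big).
\end{equation}
The equality comes from $(\varphi/y-\varphi')^2=\varphi'^2-(\varphi^2/y)'$.

Take for $\varphi$ smooth approximations of $(b-y)_+$. We see that $u=-h$ satisfies the hypothesis of Lemma \ref{lemDG} with $A=1+\|h\|_\infty$. Therefore
\begin{equation}\label{blow}
\mu((h-\ell)^{-n})=+\infty.
\end{equation}

{\bf Step 2. Proof of \eqref{Doeblin}.} For $\tau>-\ell^\alpha$ take $\varphi(y)=(1+\tau y^{-\alpha})^{-m}$. Then
$$
\varphi^p=(1+\tau y^{-\alpha})^{-n},\qquad \frac{\varphi}y-\varphi'=\frac1y\,(1+\tau y^{-\alpha})^{-n/2}.
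$$
Put $F(\tau)=\mu((1+\tau h^{-\alpha})^{-n})$. After the substitution $z=h/y$, \eqref{law} becomes
\begin{equation}\label{FY}
F(\tau)^{2/p}\le Y(\tau):=\int_0^1F(\tau z^\alpha)\,dz.
\end{equation}
An integration by parts in $z$ gives $\alpha\tau Y'=F-Y$. As $Y(0)=1$, the function
$$
D(\tau)=\frac{Y(\tau)^{-\alpha}-1}{\tau}
$$
extends continuously to $\tau=0$. For $\tau\ne0$ we have, by \eqref{FY},
$$
D'(\tau)=\tau^{-2}\big(1-F\,Y^{-p/2}\big)\ge0.
$$
So $D$ is nondecreasing on $(-\ell^\alpha,\infty)$. We compute its limits at the two ends.

Since $1-(\ell/h)^\alpha\le\alpha(h-\ell)/\ell$, monotone convergence and \eqref{blow} show that $F(\tau)\to\infty$ as $\tau\downarrow-\ell^\alpha$. By \eqref{FY}, $Y(\tau)\to\infty$ too, so $D(\tau)\to\ell^{-\alpha}$.

For $\tau>0$ put $r=\tau^m$. Then
$$
Y(\tau)=\mu(\chi(h/r)),\qquad \chi(y):=y\int_0^{1/y}(1+w^\alpha)^{-n}dw.
$$
We have $\int_0^\infty(1+w^\alpha)^{-n}dw=m\Gamma(m)\Gamma(n-m)/\Gamma(n)=c_n$ and $\mu(h)=1$. Hence $rY(\tau)\to c_n$ and $D(\tau)=(rY)^{-\alpha}-1/\tau\to c_n^{-\alpha}$ as $\tau\to\infty$. Consequently
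\begin{equation}\label{D}
\ell^{-\alpha}\le D(\tau)\le c_n^{-\alpha},
\end{equation}
and \eqref{Doeblin} follows.

{\bf Step 3. Proof of \eqref{entR}.} Under $\sigma_n$ the variable $s=(1-x)/2$ has the law ${\rm Beta}(n/2,n/2)$. It follows that $\sigma_n(h_*)=1$ and that $\sigma_n(h_*^a)<\infty$ for $a<p/2$. The substitution $s\mapsto(1+\theta)s/(1+\theta s)$ gives
\begin{equation}\label{Euler}
\sigma_n((1+\theta s)^{-n})=(1+\theta)^{-n/2},\quad\theta>0.
\end{equation}
With $\theta=\tau c_n^{-\alpha}$ and $r=\tau^m$, we deduce from \eqref{Euler} and the upper bound in \eqref{D} that
\begin{equation}\label{chi}
\sigma_n(\chi(h_*/r))=\int_0^1(1+\theta z^\alpha)^{-m-1}dz=(1+\theta)^{-m}\le\mu(\chi(h/r))
\end{equation}
for all $r>0$.

For convex $\Phi\in C^2(0,\infty)$, Taylor's formula gives
$$
H^\mu_\Phi(h)=\int_0^\infty\Phi''(y)q_h(y)\,dy,\qquad q_h(y)=\mu((h-y)_+)-(1-y)_+\ge0,
$$
and likewise for $h_*$. Moreover $k(y):=-\chi''(y)=p\,y^{-2-\alpha}(1+y^{-\alpha})^{-n-1}$ is positive. So \eqref{chi} says
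$$
\int_0^\infty k(y/r)q_h(y)\,dy\le\int_0^\infty k(y/r)q_{h_*}(y)\,dy.
$$
We multiply by $r^{a-3}$ and integrate in $r$, using
$$
\int_0^\infty r^{a-3}k(y/r)\,dr=y^{a-2}\int_0^\infty z^{1-a}k(z)\,dz.
$$
The function $k$ is of order $z^{p-2}$ at $0$ and $z^{-2-\alpha}$ at infinity, so the last integral is finite for $-\alpha<a<p$. This proves \eqref{entR}.

{\bf Step 4. Sharpness.} Let $\LL=L_n$. A direct computation gives $L_nh_*=\kappa h_*$ on $(-1,1)$. If $u$ is $C^1$ and piecewise $C^2$ on $[-1,1]$, then
\begin{equation}\label{Green}
\sigma_n\big(h_*(\kappa u-L_nu)\big)=\kappa u(1).
\end{equation}
Indeed, integration by parts leaves only a boundary term proportional to $u(1)$, and $u=1$ determines its coefficient.

Let $f_t$ be the ultraspherical heat kernel at time $t$ issued from the point $1$. By \eqref{Green}, $Rf_t$ and $P_th_*$ have the same integral $(RP_tu)(1)$ against every polynomial $u$. So $Rf_t=P_th_*\to h_*$ in $L^1(\sigma_n)$ as $t\to0$. Since $\inf h_*=c_n$, \eqref{Doeblin} is sharp. By lower semicontinuity and \eqref{entR},
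\begin{equation}\label{limit}
\lim_{t\to0}H^{\sigma_n}_{\Phi_a}(Rf_t)=H^{\sigma_n}_{\Phi_a}(h_*),
\end{equation}
so \eqref{entR} is sharp as well.
\end{proof}

\subsection{Green function of a Yamabe metric}
Here is a geometric case in which \eqref{S} is known exactly, while no Ricci bound is assumed.

\begin{cor}
Let $(M,g)$ be a closed connected manifold of dimension $n\ge3$. Suppose that $g$ minimizes the Yamabe functional in its conformal class and that its (constant) scalar curvature $S$ is positive. Then the Green function $G$ of $-\Delta+\frac{n-2}{4(n-1)}S$ satisfies
$$
\frac{n-2}{4(n-1)}\,S\,{\rm Vol}(M)\,G(x,y)\ge c_n,\quad x\ne y.
$$
Equality holds at antipodal points of the round sphere.
\end{cor}

\begin{proof}
Minimality is exactly \eqref{S2} for the normalized volume $\mu$, with $\kappa=\frac{n-2}{4(n-1)}S$. The kernel of $R$ with respect to $\mu$ is $\kappa{\rm Vol}(M)G$, which is continuous off the diagonal, so \eqref{Doeblin} applies. On $S^n$ this kernel is $h_*(x\cdot y)$.
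\end{proof}

\section{Best large time constant in the exponential convergence}

Assumption {\bf (H2)} is not needed in this section.

\begin{thm}\label{thmT}
Fix $p>2$ and $C>0$. Let $\sup$ denote the supremum over all $(E,\mu,\EE,(P_t))$ satisfying \eqref{S} and {\bf (H1)}, and over all densities $f$.
\begin{enumerate}[(a)]
\item In the uniform norm,
$$\lim_{t\to\infty}e^{t/C}\sup\|P_tf-1\|_\infty=n+1=\frac{3p-2}{p-2}.$$
\item For every convex $\Phi$ which is $C^2$ near $1$,
$$\lim_{t\to\infty}e^{2t/C}\sup H_\Phi^\mu(P_tf)=\frac{n+1}2\,\Phi''(1).$$
\item All limit points of $e^{t/C}\sup\|P_tf-1\|_1$ as $t\to\infty$ lie in the interval $[\sqrt{2(n+1)/\pi},\sqrt{n+1}]$.
\end{enumerate}
The same statements hold if the supremum is restricted to symmetric diffusions.
\end{thm}

\begin{rmk}{\rm
For $\Phi(x)=-x^{2/p}$ the limit in (b) is $(3p-2)/p^2$, to be compared with $1$ in \eqref{CW}. By (c), the factor $2p/\sqrt{p-2}$ in \eqref{CW} can be divided by at most $\sqrt{2\pi}+o(1)$ as $p\downarrow2$. As $p\to\infty$ that factor diverges, whereas $\sqrt{n+1}\to\sqrt3$. We do not determine the exact constant in (c). The proof uses compactness and gives no explicit speed for the limits.}
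\end{rmk}

Three lemmas are needed, all stated for $C=1/n$. The first is Nash's classical estimate (see \cite{BGL}).

\begin{lem}\label{lemN}
Under \eqref{S} and {\bf (H1)}, both $\|P_t\|_{1\to2}$ and $\|P_t\|_{2\to\infty}$ are at most $K(t):=(1-e^{-(n-2)t})^{-n/4}$.
\end{lem}

\begin{proof}
Let $f\in\dd_2(\LL)$ be a density and $y(t)=\|P_tf\|_2^2$. H\"older's inequality gives $\|P_tf\|_p^2\ge y^{1+2/n}$, so $y'\le-2\kappa(y^{1+2/n}-y)$ by \eqref{S2}. Equivalently $(y^{-2/n})'\ge(n-2)(1-y^{-2/n})$, whence $y\le K^2$. By approximation and positivity, $\|P_t\|_{1\to2}\le K(t)$. The same holds for $P_t^*$, and duality finishes the proof.
\end{proof}

The next lemma is the source of the constant $n+1$.

\begin{lem}\label{lemE}
Let $\nu$ be a centered probability measure on $\rr$ with compact support, and $M=\max{\rm supp}\,\nu$. Assume that
\begin{equation}\label{nu}
\nu(|\varphi|^p)^{2/p}\le\nu(\varphi^2)+\frac2m\,\nu(x\Psi)
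\end{equation}
for all smooth $\varphi,\Psi$ with $\Psi'=\varphi'^2$. Then
$$M^2\le(n+1)\,\nu(x^2).$$
If both sides equal $1$, then $\nu=\sigma_n$, and \eqref{nu} is an equality for $\varphi=(\lambda-x)^{-m}$, $\lambda>1$.
\end{lem}

\begin{proof}
We may assume $M>0$. For $\lambda>M$ and $j>0$ let $G_j(\lambda)=\nu((\lambda-x)^{-j})$. Choose $\varphi=(\lambda-x)^{-m}$ and $\Psi=\frac{m^2}{n-1}(\lambda-x)^{1-n}$ on $(-\infty,M]$. Writing $x=\lambda-(\lambda-x)$, we get from \eqref{nu}
\begin{equation}\label{GZ}
G_n^{2/p}\le Z:=\frac{G_{n-2}+(n-2)\lambda G_{n-1}}{n-1}.
\end{equation}
Since $G_j'=-jG_{j+1}$, we have $Z'=-(n-2)\lambda G_n$. Therefore
\begin{equation}\label{mono}
\big(\lambda^2-Z^{-\alpha}\big)'=2\lambda\big(1-G_nZ^{-p/2}\big)\ge0.
\end{equation}

Apply \eqref{nu} to smooth approximations of $\varphi=\Psi=(x-b)_+$. This verifies the hypothesis of Lemma \ref{lemDG} on $(\rr,\nu)$, with $u=x$ and $A=1+2M/m$. So $G_n\to\infty$ as $\lambda\downarrow M$. By \eqref{GZ}, $\lambda^2-Z^{-\alpha}\to M^2$.

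As $\lambda\to\infty$, since $\nu$ is centered,
$$
G_j=\lambda^{-j}\Big(1+\frac{j(j+1)}{2\lambda^2}\nu(x^2)+O(\lambda^{-3})\Big).
$$
Hence
$$
Z=\lambda^{2-n}\Big(1+\frac{m(n+1)}{\lambda^2}\nu(x^2)+O(\lambda^{-3})\Big),
$$
and $\lambda^2-Z^{-\alpha}\to(n+1)\nu(x^2)$. The inequality now follows from \eqref{mono}.

If both limits equal $1$, then $Z^{-\alpha}=\lambda^2-1$ and \eqref{mono} is an equality. So \eqref{GZ} is an equality and $G_n=(\lambda^2-1)^{-n/2}$. This function determines the moments of $\nu$. By \eqref{Euler} with $\theta=2/(\lambda-1)$, the measure $\sigma_n$ gives the same function. Hence $\nu=\sigma_n$.
\end{proof}

By \eqref{CP}, the bilinear form $\QQ(u,v)=\EE(u,v)-n\,{\rm Cov}_\mu(u,v)$ is nonnegative.

\begin{lem}\label{lemS}
For all $A,\eta>0$ there is $\delta_0=\delta_0(n,A,\eta)>0$ with the following property. If $\EE$ satisfies \eqref{S}, and $v\in\dd(\EE)$ satisfies
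$$\mu(v)=0,\quad\|v\|_2\le1,\quad\|v\|_\infty\le A,\quad\QQ[v]\le\delta_0,$$
then $\|(|v|-\sqrt{n+1})_+\|_2\le\eta$.
\end{lem}

\begin{proof}
Let $v$ be centered, with $\|v\|_2\le1$, $\|v\|_\infty\le A$ and $\QQ[v]\le\delta$. Cauchy--Schwarz for $\QQ$ gives
$$
\EE(v,\Psi(v))-n\mu(v\Psi(v))\le\sqrt{\delta\,\EE[\Psi(v)]}\le\sqrt{\delta(n+\delta)}\,\sup_{[-A,A]}\varphi'^2.
$$
Combine this with \eqref{S2}, \eqref{SV} and $n/\kappa=2/m$. The law of $v$ then satisfies \eqref{nu} up to the error $\kappa^{-1}\sqrt{\delta(n+\delta)}\sup_{[-A,A]}\varphi'^2$. So does the law of $-v$.

If the lemma failed, there would be functions $v_k$, possibly on different spaces, which violate its conclusion while $\QQ[v_k]\to0$. A subsequence of their laws converges weakly to a centered law $\nu$ on $[-A,A]$ with $\nu(x^2)\le1$. Both $\nu$ and its reflection satisfy \eqref{nu}. By Lemma \ref{lemE}, $\nu$ is carried by $[-\sqrt{n+1},\sqrt{n+1}]$. This contradicts $\nu((|x|-\sqrt{n+1})_+^2)\ge\eta^2$.
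\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmT}]
Put $T_tg=e^{nt}(P_tg-\mu(g))$, so that $T_{t+s}=T_tT_s$. Let $g\in\dd_2(\LL)$ with $\|g\|_2\le1$, and let $v_t=T_tg$. By {\bf (H1)},
\begin{equation}\label{diss}
\frac d{dt}\|v_t\|_2^2=-2\QQ[v_t]\le0.
\end{equation}
In particular $T_t$ is a contraction of $L^2(\mu)$.

{\bf Step 1. For large $t$, $v_t$ is almost an eigenfunction on average.} By Lemma \ref{lemN}, $\|T_1\|_{2\to\infty}\le A:=e^nK(1)$. Since $\mu$ is a probability measure, the Hilbert--Schmidt norm of $T_1$ is also at most $A$. Given $\delta>0$, at most $16A^2/\delta^2$ singular values of $T_1$ exceed $\delta/4$. So the image of the unit ball under $T_1$ is covered by $N=N(n,\delta)$ sets of diameter at most $\delta$.

This image contains $v_1,\dots,v_{N+1}$. Hence $\|v_i-v_j\|_2\le\delta$ for some integers $1\le i<j\le N+1$. By contraction, $\|v_t-v_{t+j-i}\|_2\le\delta$ for all $t\ge N$. As $\|v_t\|_2$ is nonincreasing and at most $1$, \eqref{diss} gives
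\begin{equation}\label{avg}
\int_t^{t+1}\QQ[v_s]\,ds\le\delta,\quad t\ge N.
\end{equation}

{\bf Step 2. Upper bounds.} Fix $\vep\in(0,1)$ and take $\delta=\vep\,\delta_0(n,A,\vep/K(\vep))$. Let $t\ge N+2$. By \eqref{avg} there is $s\in[t-2\vep,t-\vep]$ with $\QQ[v_s]\le\delta/\vep$. Also $\|v_s\|_\infty\le A$, because $s\ge1$. Since $|v_t|\le e^{2n\vep}P_{t-s}|v_s|$, Lemmas \ref{lemN} and \ref{lemS} give
$$
\|v_t\|_\infty\le e^{2n\vep}\Big(\sqrt{n+1}+K(\vep)\big\|(|v_s|-\sqrt{n+1})_+\big\|_2\Big)\le e^{2n\vep}\big(\sqrt{n+1}+\vep\big).
$$
Here $N$ depends only on $n$ and $\vep$. As $\dd_2(\LL)$ is dense, we have proved
\begin{equation}\label{main}
\|T_t\|_{2\to\infty}\le\sqrt{n+1}+o(1),\quad t\to\infty,
\end{equation}
where $o(1)$ depends only on $n$ and $t$.

The adjoint semigroup satisfies the same hypotheses, so $\|T_t\|_{1\to2}$ obeys the same bound. Writing $T_t=T_{t/2}T_{t/2}$, we get, uniformly in the semigroup and in the density $f$,
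$$
\|P_tf-1\|_2\le(\sqrt{n+1}+o(1))e^{-nt},\qquad\|P_tf-1\|_\infty\le(n+1+o(1))e^{-nt}.
$$
These give the upper bounds in (c) and (a). By the second estimate and Taylor's formula,
\begin{equation}\label{Taylor}
H_\Phi^\mu(P_tf)=\big(\tfrac12\Phi''(1)+o(1)\big)\|P_tf-1\|_2^2
\end{equation}
uniformly, which gives the upper bound in (b).

{\bf Step 3. Lower bounds.} Take $\LL=L_n$. By the spectral decomposition and Lemma \ref{lemN}, uniformly in $x$ and in the density $f$,
$$
P_tf(x)-1=(n+1)\,\sigma_n(xf)\,x\,e^{-nt}+O(e^{-2(n+1)t}),\quad t\to\infty.
$$
The number $\sigma_n(xf)$ can be made arbitrarily close to $1$. With \eqref{Taylor} this gives the lower bounds in (a) and (b). In (c) it gives the lower bound $(n+1)\sigma_n(|x|)$.

Let $\xi$ be a chi-square variable with $n+1$ degrees of freedom, independent of $x$. Then $\sqrt\xi\,x$ is a standard Gaussian variable. Hence $\sqrt{2/\pi}=\mathbb E\sqrt\xi\cdot\sigma_n(|x|)\le\sqrt{n+1}\,\sigma_n(|x|)$, which completes the proof.
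\end{proof}

\section{Sobolev constant and multiplicity of the spectral gap}

In this section $\LL$ is the self-adjoint generator of $\EE$, so {\bf (H1)} and {\bf (H2)} hold. Under \eqref{S} its spectrum is discrete, by Lemma \ref{lemN}. Let $1/C_P=\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-\LL$, with multiplicity. If there are fewer than $k$ of them, put $\lambda_k=+\infty$.

\begin{thm}\label{thmM}
Assume \eqref{S}.
\begin{enumerate}[(a)]
\item If $-\LL\phi=\phi/C$, then $\|\phi\|_\infty\le\sqrt{n+1}\,\|\phi\|_2$.
\item There is $\delta(p)>0$, depending only on $p$, such that $C\lambda_k\ge1+\delta(p)$ for all $k>n+1$. In particular, if $\lambda_1$ has multiplicity larger than $n+1$, then
$$C_S(p)\ge(1+\delta(p))\,C_P.$$
\item Suppose that $n$ is an integer and $C\lambda_{n+1}=1$. Then there is a measurable map $\pi:E\to S^n$ which sends $\mu$ to the uniform law $\sigma$, such that $F\mapsto F\circ\pi$ is unitary from $L^2(\sigma)$ onto $L^2(\mu)$ and carries $\Delta_{S^n}$ to $nC\LL$.
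\end{enumerate}
\end{thm}

Part (a) is an equality for $L_n$. The threshold in (b) is optimal for every $p$: the sphere of dimension $\lfloor n\rfloor$ has $C_S(p)=C_P$ by \cite{Be}, and its spectral gap has multiplicity $\lfloor n\rfloor+1$. Part (c) is an analogue of Obata's theorem in which neither curvature nor locality is assumed.

\begin{proof}
(a) By Lemma \ref{lemN}, $\phi$ is bounded. It is centered, and $\EE(\phi,\Psi(\phi))=n\mu(\phi\Psi(\phi))$. So \eqref{S2} and \eqref{SV} give
\begin{equation}\label{chain}
\|\varphi(\phi)\|_p^2\le\|\varphi(\phi)\|_2^2+\kappa^{-1}\EE[\varphi(\phi)]\le\|\varphi(\phi)\|_2^2+\frac2m\,\mu(\phi\Psi(\phi)).
\end{equation}
Apply Lemma \ref{lemE} to the laws of $\phi$ and $-\phi$.

(b) It is enough to treat $k=\lfloor n\rfloor+2$. Fix $b\in(n+1,k)$, depending only on $n$. By \eqref{main} there is $t=t(n)$ with $\|T_t\|^2_{2\to\infty}\le b$. Then
$$
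ke^{-2(\lambda_k-n)t}\le\|T_t\|_{HS}^2\le b,
$$
that is, $\lambda_k\ge n+\log(k/b)/(2t)$.

(c) {\bf Step 1. Construction of $\pi$.} Let $\phi_1,\dots,\phi_{n+1}$ be orthonormal eigenfunctions for the eigenvalue $n$, and $\pi=(n+1)^{-1/2}(\phi_1,\dots,\phi_{n+1})$. By (a), applied to $e\cdot\pi$ for a countable dense set of unit vectors $e$, we have $|\pi|\le1$ a.e. Since $\mu(|\pi|^2)=1$, the map $\pi$ takes its values in $S^n$ a.e. Let $\gamma$ be its law.

For $e\in{\rm supp}\,\gamma$, the eigenfunction $e\cdot\pi$ has essential supremum $1$ and second moment $1/(n+1)$. By the equality case of Lemma \ref{lemE}, its law is $\sigma_n$. Hence $\iint Q_j(e\cdot y)\,d\gamma(e)\,d\gamma(y)=0$ for each orthogonal polynomial $Q_j$ of $\sigma_n$ of degree $j\ge1$. By the addition formula, $\gamma$ annihilates all spherical harmonics of positive degree. So $\gamma=\sigma$, and $JF=F\circ\pi$ defines an isometry of $L^2(\sigma)$ into $L^2(\mu)$.

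{\bf Step 2. $J$ intertwines the resolvents.} Let $F(y)=(\lambda-e\cdot y)^{-m}$, with $e\in S^n$ and $\lambda>1$. By Lemma \ref{lemE}, both inequalities in \eqref{chain} are equalities for $\phi=e\cdot\pi$ and $\varphi=(\lambda-x)^{-m}$. Thus $JF$ is an extremal of \eqref{S2}. Its Euler--Lagrange equation is
$$
RJ(F^{p-1})=\|F\|_p^{p-2}JF.
$$
The sphere itself satisfies the hypotheses of (c), so its resolvent $R_S$ satisfies $R_S(F^{p-1})=\|F\|_p^{p-2}F$. Expanding in $1/\lambda$, we see that the closed span of the functions $F^{p-1}$ contains all powers $(e\cdot y)^j$. It is therefore the whole of $L^2(\sigma)$. Hence $RJ=JR_S$ and, taking adjoints, $J^*R=R_SJ^*$.

{\bf Step 3. $J$ is onto.} The operator $JJ^*$ is the conditional expectation given $\pi$. So it suffices to show that $|g|\le1$ and $J^*g=0$ imply $g=0$.

Let $k_{t,y}$ be the heat kernel of $(S^n,\sigma)$ issued from $y$. Then $f=(1+g)Jk_{t,y}$ is a density with $J^*f=k_{t,y}$. Put $h=Rf$. By Step 2,
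$$\bar h:=JJ^*h=JR_Sk_{t,y}=RJk_{t,y}.$$
The law of $\bar h$ is that of the function $Rf_t$ in \eqref{limit}, whatever $y$ is. By \eqref{entR} with $a=1$,
$$
\mu\big(h\log(h/\bar h)\big)=\mu(h\log h)-\mu(\bar h\log\bar h)\le\sigma_n(h_*\log h_*)-\mu(\bar h\log\bar h)=:\vep(t).
$$
By \eqref{limit}, $\vep(t)\to0$ as $t\to0$. Pinsker's inequality gives
$$\|R(gJk_{t,y})\|_1=\|h-\bar h\|_1\le\sqrt{2\vep(t)}.$$
Since $\int k_{t,y}\,d\sigma(y)=1$, integration in $y$ gives $\|Rg\|_1\le\sqrt{2\vep(t)}$. So $Rg=0$, and $g=0$. Thus $J$ is unitary. As it intertwines the resolvents, it intertwines the generators.
\end{proof}

\section{A counterexample in dimension one}

On a closed $n$-manifold with ${\rm Ric}\ge n-1$, symmetrization as in \cite{BG} gives \eqref{entR} for every convex $\Phi$. Under \eqref{S} alone this is false, already for $\Phi(x)=|x-1|$.

\begin{thm}\label{thmC}
Let $n\ge3$ be an integer. There is a smooth positive function $\omega$ on $[-1,1]$ such that the form
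$$\EE[f]=\int\omega(x)(1-x^2)f'(x)^2\,d\sigma_n(x)$$
satisfies \eqref{S} on $L^2(\sigma_n)$ with $C=1/n$, while its resolvent satisfies $\|Rf-1\|_1>\|h_*-1\|_1$ for some density $f$.
\end{thm}

Let $\EE_0$ be the form of $L_n$, which corresponds to $\omega=1$. We need the stability theorem of Bianchi and Egnell \cite{BE} in the following form.

\begin{lem}\label{lemBE}
Let $n\ge3$ be an integer. For $f\in\dd(\EE_0)$ let $d(f)^2$ be the infimum of $\EE_0[f-U]$ over $U=c(1-\tau x)^{-m}$, $c\in\rr$, $|\tau|<1$. There is $\beta=\beta(n)>0$ such that
$$
\kappa\|f\|_2^2+\EE_0[f]-\kappa\|f\|_p^2\ge\beta\,d(f)^2.
$$
\end{lem}

\begin{proof}
On $H^1(S^n)$ use the Hilbert norm $\|f\|_*^2=\|f\|_2^2+\kappa^{-1}\|\nabla f\|_2^2$. For $y$ in the open unit ball of $\rr^{n+1}$, the function $U_y(\xi)=(1-|y|^2)^{m/2}(1-y\cdot\xi)^{-m}$ has $\|U_y\|_*=1$. After stereographic projection, the theorem of \cite{BE} states that for some $\beta_0>0$,
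$$
\|f\|_*^2-\|f\|_p^2\ge\beta_0\inf_{c,y}\|f-cU_y\|_*^2,\quad f\in H^1(S^n).
$$
We identify $\dd(\EE_0)$ with the functions in $H^1(S^n)$ which depend only on $\xi_1$. It remains to move $y$ to the $\xi_1$-axis.

View the ball as the Klein model of hyperbolic space. By conformal invariance, $\langle U_y,U_{y'}\rangle_*$ depends only on the distance $\rho$ between $y$ and $y'$. Taking $y'=0$ and substituting $x=\tanh s$, we find that it is a positive multiple of
$$\int_\rr\cosh^{-m}(s-\rho)\cosh^{m-n}(s)\,ds.$$
This is a convolution of two symmetric decreasing functions, so it is nonincreasing in $\rho\ge0$.

Now let $y'$ be the image of $y$ under $(\xi_1,\xi')\mapsto(\xi_1,-\xi')$. The hyperbolic midpoint $y_0$ of $y$ and $y'$ lies on the axis. As $f$ is invariant under this symmetry,
$$\|cU_y-cU_{y_0}\|_*\le\|cU_y-cU_{y'}\|_*\le2\|f-cU_y\|_*.$$
So $\|f-cU_{y_0}\|_*\le3\|f-cU_y\|_*$, and the lemma holds with $\beta=\beta_0/9$.
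\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmC}]
{\bf Step 1. Choice of the perturbation.} Let $x_0\in(-1,1)$ be the point where $h_*(x_0)=1$, and let $g=1_{(x_0,1]}$. Then
\begin{equation}\label{TV}
\|h_*-1\|_1=2\sigma_n(h_*g)-2\sigma_n(g).
\end{equation}
The function $w=\kappa(\kappa-L_n)^{-1}g$ is $C^1$ and piecewise smooth, and $w''$ jumps by $-\kappa/(1-x_0^2)$ at $x_0$. Since $h_*'>0$, the distribution $(h_*'w')''$ is a negative multiple of $\delta_{x_0}$ plus a locally bounded function.

Choose a smooth $\zeta$ with $0\le\zeta\le1=\zeta(x_0)$, supported in a small interval around $x_0$, and put $B(u,v)=\int\zeta''u'v'\,dx$. If the interval is small enough,
\begin{equation}\label{neg}
B(h_*,w)<0.
\end{equation}
On the other hand, for $U=c(1-\tau x)^{-m}$ the function $U'^2=(cm\tau)^2(1-\tau x)^{-n}$ is convex. Hence
\begin{equation}\label{pos}
B[U]=\int\zeta\,(U'^2)''\,dx\ge0.
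\end{equation}
Let $\varrho=d\sigma_n/dx$, $b=\zeta''/((1-x^2)\varrho)$, $A=\|b\|_\infty$ and $N=2A^2/\beta$. For small $\vep>0$ we take $\omega=1+\vep b+N\vep^2>0$, that is,
$$\EE=(1+N\vep^2)\EE_0+\vep B.$$

{\bf Step 2. The Sobolev inequality.} We have $B[f]=B[U]+2B(f,f-U)-B[f-U]$. Using \eqref{pos} and optimizing over $U$,
$$B[f]\ge-2A\,d(f)\sqrt{\EE_0[f]}-A\,d(f)^2.$$
By Lemma \ref{lemBE}, for $\vep\le\beta/(2A)$,
$$
\kappa\|f\|_2^2+\EE[f]-\kappa\|f\|_p^2\ge\frac\beta2d(f)^2-2\vep A\,d(f)\sqrt{\EE_0[f]}+\frac{2A^2\vep^2}\beta\EE_0[f]\ge0.
$$
This is \eqref{S2}.

{\bf Step 3. The total variation.} Let $R$ be the resolvent of $\EE$ and $w_\vep=Rg$. Then $0\le w_\vep\le1$ and
$$
\kappa w_\vep-(1+N\vep^2)L_nw_\vep-\vep\varrho^{-1}(\zeta''w_\vep')'=\kappa g.
$$
The function $w_\vep$ is $C^1$ and piecewise smooth on $[-1,1]$; at the endpoints this is elliptic regularity on $S^n$. The forms converge in norm as $\vep\to0$, so $w_\vep\to w$ in $\dd(\EE_0)$.

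We integrate the equation against $h_*\,d\sigma_n$ and use \eqref{Green}, which also shows that $|\sigma_n(h_*L_nw_\vep)|\le\kappa$. We obtain
$$
w_\vep(1)=\sigma_n(h_*g)-\frac\vep\kappa B(h_*,w)+o(\vep).
$$
By \eqref{neg}, $w_\vep(1)>\sigma_n(h_*g)$ for small $\vep>0$. Fix such an $\vep$, and a density $f$ supported so close to $1$ that $\sigma_n(fw_\vep)>\sigma_n(h_*g)$. By the symmetry of $R$ and \eqref{TV},
$$
\|Rf-1\|_1\ge2\sigma_n\big((Rf-1)g\big)=2\sigma_n(fw_\vep)-2\sigma_n(g)>\|h_*-1\|_1.
$$
This proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Au} T. Aubin, \'Equations diff\'erentielles non lin\'eaires et probl\`eme de Yamabe concernant la courbure scalaire. {\it J. Math. Pures Appl.} 55 (1976), 269--296.

\bibitem{Ba} D. Bakry, L'hypercontractivit\'e et son utilisation en th\'eorie des semigroupes. {\it Lecture Notes in Math.} 1581, Springer, 1994, 1--114.

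\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BaLe} D. Bakry and M. Ledoux, Sobolev inequalities and Myers's diameter theorem for an abstract Markov generator. {\it Duke Math. J.} 85 (1996), 253--270.

\bibitem{Be} W. Beckner, Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality. {\it Ann. of Math.} 138 (1993), 213--242.

\bibitem{BG} P. B\'erard and S. Gallot, In\'egalit\'es isop\'erim\'etriques pour l'\'equation de la chaleur et application \`a l'estimation de quelques invariants. {\it S\'eminaire Goulaouic--Meyer--Schwartz}, 1983--1984.

\bibitem{BE} G. Bianchi and H. Egnell, A note on the Sobolev inequality. {\it J. Funct. Anal.} 100 (1991), 18--24.

\bibitem{CW} L. Cheng and L. Wu, Centered Sobolev inequality and exponential convergence in $\Phi$-entropy. arXiv:1703.00491.

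\bibitem{Led} M. Ledoux, The geometry of Markov diffusion generators. {\it Ann. Fac. Sci. Toulouse Math.} (6) 9 (2000), 305--366.

\bibitem{Li} P. Li, On the Sobolev constant and the $p$-spectrum of a compact Riemannian manifold. {\it Ann. Sci. \'Ecole Norm. Sup.} 13 (1980), 451--468.

\bibitem{MR} C. Manea and J. Reznikov, Sharp Hessian inequalities and monotonicity for Green's functions of positively curved Einstein manifolds. arXiv:2610.11295.

\bibitem{Ob} M. Obata, Certain conditions for a Riemannian manifold to be isometric with a sphere. {\it J. Math. Soc. Japan} 14 (1962), 333--340.

\end{thebibliography}

\end{document}
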